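# Multiscale Complexity of Unfrustrated Gaussians as Shared Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale complexity $C_n(k)$ of $n$ variables is an alternating sum of entropies, meant to measure the information shared by at least $k$ of them. We prove that it does so, up to controlled additive errors, for every Gaussian model without frustration. At the largest scale, the co-information $C_n(n)$ equals $\ln^+(1/w)$ to within a universal constant, where $w$ is the expected maximum of the standardized spins. To the same accuracy, it is the largest entropy of a key that each spin can compute from its own value and a common one-nat hint. At every scale $k\ge2$, the complexity, the corresponding key entropy and the pairwise complexity profile agree to within $O((n/k)\ln k)$, and this order is optimal. When the pair informations concentrate around a mean bounded away from zero, we also find the limiting shape of the profile. It is common to the critical infinite-range, square and triangular ferromagnets. With frustration, the errors can be exponentially large.

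---

The complexity profile [1] describes a system by asking how much information is held in common by $k$ or more of its parts. If the parts are assembled from copies of independent bits, the formula that defines it counts the bits with at least $k$ copies. In other systems its meaning is unclear. It combines exponentially many entropies with alternating signs, and it can be negative. This difficulty is already present in its last value, the co-information, which goes back to McGill [2].

Metzler and Bar-Yam [3] evaluated the profile for a range of Gaussian spin models. Their unfrustrated examples gave positive, decreasing curves, and near the transition several lattices gave almost the same curve. They proposed the profile as a way to read the structure of a system from measured pair correlations. A pairwise substitute, computable in polynomial time, was later introduced in Ref. [4], without a general error bound. Two questions follow from this work. Does the profile of an interacting system count information that its parts actually share? How accurately does the pairwise substitute reproduce it? We answer both for all unfrustrated Gaussians, with constants independent of size, geometry and coupling strength.

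Earlier results mostly concern signs and expansions. The higher-order informations of a Markov chain are nonnegative [5]. For Gaussians, expansions in closed walks of the correlation matrix relate information measures to signed cycles [6–8]. Closest in spirit to our operational statement is a result of Li and El Gamal [9]. For log-concave densities, it identifies a different quantity, the dual total correlation, with a simulation cost up to an error of order $n^2$.

Our starting formula, Lemma 2, restates Le Jan's determinant formulas for random walk loops [10] in terms of information. We also use the connection between cover times and Gaussian maxima found by Ding, Lee and Peres [11], in the form provided by Lupu [12] and Zhai [13]. The new results are Theorems 1–3.

Section I collects properties of unfrustrated Gaussians, and Sec. II represents them by resistor networks. Section III defines three profiles and states the main theorems, which are proved in Sec. IV. Section V derives the limiting shape. Section VI treats specific interaction matrices and shows that the error terms are sharp. Section VII summarizes the results.

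## I. Gaussian variables

Let $\mathbf x=(x_i)_{i\in V}$, with $|V|=n\ge2$, be a centered Gaussian vector with nonsingular covariance $\mathbf R$. Write $\mathbf K=\mathbf R^{-1}=-\mathbf J$, where $\mathbf J$ is the interaction matrix. The system is *unfrustrated* if the signs of the spins can be chosen so that $J_{ij}\ge0$ for all $i\ne j$. We always make this choice and rescale to $R_{ii}=1$.

Brackets denote expectations. Discrete entropy $H$, differential entropy $h$ and mutual information $I$ are measured in nats. We write $\ln^+=\max(\ln,0)$. The letter $c$ denotes an absolute constant whose value may change from line to line.

The following properties are standard [14]. All $R_{ij}$ are nonnegative, and $R_{ij}>0$ exactly when $i$ and $j$ are connected by nonzero couplings. Conditioning on a spin preserves the signs of the couplings. So does integrating out a spin $l$, which replaces $J_{ij}$ by $J_{ij}+J_{il}J_{lj}/K_{ll}$. The system also remains unfrustrated when we adjoin a *noisy copy* of a spin,
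$$y=\sqrt{1-\sigma}\,x_i+\sqrt\sigma\,\zeta,\qquad 0<\sigma\le1,$$
where $\zeta$ is a standard Gaussian independent of everything else.

The information between two spins is
$$I_{ij}=-\tfrac12\ln\delta_{ij},\qquad \delta_{ij}=1-R_{ij}^2 .$$
Conditional covariances are nonnegative, so $R_{ij}\ge R_{il}R_{lj}$. It follows that $\delta_{ij}\le\delta_{il}+\delta_{lj}$, and $\delta$ is a metric. Finally, the *width* of a set of spins is
$$w(S)=\Big\langle\max_{i\in S}x_i\Big\rangle .$$

## II. Electrical interpretation

Fix a spin $o$, the root. On its connected component put $\phi_i=x_i/R_{io}$ and $g_{ij}=R_{io}J_{ij}R_{jo}$. The matrix $R_{io}K_{ij}R_{jo}$ has row sum $1$ at $o$ and $0$ elsewhere. On this component, therefore,
$$\mathbf x^T\mathbf K\mathbf x=\phi_o^2+\sum_{i<j}g_{ij}(\phi_i-\phi_j)^2. \tag{1}$$
Thus $\eta_i=\phi_i-x_o$ is independent of $x_o$. It is the free field, pinned at $o$, of the network with conductances $g_{ij}$. Its variance is the effective resistance between $o$ and $i$,
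$$r_i=\frac{\delta_{io}}{1-\delta_{io}} .$$
Spins outside the component have $r_i=\infty$.

For $S\not\ni o$, let $\operatorname{Cap}(S)$ be the effective conductance between $o$ and $S$. The inverse variance of $x_o$ given $\mathbf x_S$ is the minimum of (1) subject to $\phi_o=1$ and $\phi_S=0$. Hence
$$I(x_o;\mathbf x_S)=\tfrac12\ln\big(1+\operatorname{Cap}(S)\big). \tag{2}$$

Start a random walk at $o$ with jump rates $g_{ij}$, and stop it when it has spent time $t$ at $o$. Let $\mathcal T_t$ be the set it has visited, and let $\tau_i$ be the time it has spent at $i$. Its excursions from $o$ form a Poisson process. The intensity $\nu$ of this process gives mass $\operatorname{Cap}(S)$ to the excursions that meet $S$ [15], so
$$P(\mathcal T_t\cap S=\emptyset)=e^{-t\operatorname{Cap}(S)}. \tag{3}$$

We use two published results, valid for every finite connected network. The generalized second Ray–Knight theorem [16] states that, with $\eta$ independent of the walk,
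$$\big(\tau_i+\tfrac12\eta_i^2\big)_i\ \text{ has the law of }\ \big(\tfrac12(\eta_i+\sqrt{2t})^2\big)_i. \tag{4}$$
The second is that $(\sqrt{2\tau_i})_i$ is stochastically dominated by $(\max(\eta_i+\sqrt{2t},0))_i$; see Ref. [12] and Theorem 3.1 of Ref. [13]. By symmetry of $\eta$, it gives
$$P(S\subseteq\mathcal T_t)\le P\Big(\max_{i\in S}\eta_i<\sqrt{2t}\Big). \tag{5}$$
The next lemma puts the cover time argument of Refs. [11,13] in the form we need.

**Lemma 1.** *Let $S\ni o$ consist of at least two spins of the component of $o$, and put $\mu=\langle\max_{S}|\eta_i|\rangle$. Then:*

*(a) $w(S)\le\frac32\mu$, and $\mu\le4w(S)$ if $w(S)\le\frac13$.*

*(b) $P(\max_S|\eta_i|\le\epsilon\mu)\le(2\epsilon)^{2/3}$ for all $\epsilon>0$.*

*(c) $P(S\not\subseteq\mathcal T_t)\le3\mu/\sqrt t$ and $P(S\subseteq\mathcal T_t)\le6\sqrt t/\mu$.*

*Proof.* (a) Write $x_i-x_o=R_{io}\eta_i-(1-R_{io})x_o$. We have $1-R_{io}\le\sqrt{r_i}\le\sqrt{\pi/2}\,\mu$ and $\langle\max(-x_o,0)\rangle=1/\sqrt{2\pi}$. This gives the first bound.

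A pair has width $\sqrt{(1-R_{ij})/\pi}$. In any set of width at most $\frac13$, all correlations therefore exceed $\frac12$, and in particular the set lies in one component. Jensen's inequality in the independent variable $x_o$ then gives
$$\tfrac12\mu\le\Big\langle\max_S|R_{io}\eta_i|\Big\rangle\le\Big\langle\max_S|x_i-x_o|\Big\rangle\le2w(S).$$

(b) Let $r=\max_Sr_i$. By the Gaussian Poincaré inequality [17], both $\max_S|\eta_i|$ and $\max_S\eta_i$ have variance at most $r$. We may assume $\epsilon\le\frac12$. Chebyshev's inequality bounds the probability by $4r/\mu^2$, and the coordinate of largest variance bounds it by $\epsilon\mu/\sqrt r$. Multiply the first bound by the square of the second.

(c) Let $p=P(\max_S|\eta_i|\ge\sqrt{t/2})\le\mu\sqrt{2/t}$. If $S$ is not covered and $\max_S|\eta_i|<\sqrt{t/2}$, then the left side of (4) has a coordinate in $S$ below $t/4$. On the right side, that event has probability at most $p$. Hence $P(S\not\subseteq\mathcal T_t)\le2p$.

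For the other bound, let $\mu_+=\langle\max_S\eta_i\rangle$. Since $\eta_o=0$, we have $\mu_+\ge\mu/2$. If $\sqrt{2t}>\mu_+/2$, the claimed bound exceeds one. Otherwise (5) and Chebyshev's inequality bound the probability by $4r/\mu_+^2$, while (3) bounds it by $t/r$. The geometric mean of these is $2\sqrt t/\mu_+$. ∎

## III. Three complexity profiles

Let $Q(n,j)$ be the sum of the entropies of all subsystems of $n-j$ spins. The multiscale complexity [1,3] is
$$C_n(k)=\sum_{j=0}^{k-1}(-1)^{k-j-1}\binom{n-j-1}{k-j-1}Q(n,j).$$
By Möbius inversion there are unique numbers $\Delta(T)$, for $\emptyset\ne T\subseteq V$, such that $h(\mathbf x_S)=\sum_{T\cap S\ne\emptyset}\Delta(T)$ for all $S$. These are the atoms of the information diagram [18]. For disjoint sets, $I(\mathbf x_S;\mathbf x_{S'}|\mathbf x_U)$ is the sum of the atoms that meet $S$ and $S'$ and avoid $U$. Likewise [19],
$$C_n(k)=\sum_{|T|\ge k}\Delta(T). \tag{6}$$
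To check (6), note that $\Delta(T)$ occurs in $Q(n,j)$ with coefficient $\binom nj-\binom{n-|T|}{j-|T|}$. Vandermonde's identity gives $\sum_j(-1)^{k-j-1}\binom{n-j-1}{k-j-1}\binom{n-p}{j-p}=\mathbf 1[p<k]$, which we apply with $p=0$ and $p=|T|$. Rescaling or flipping spins leaves the atoms with $|T|\ge2$ unchanged.

**Lemma 2.** *In an unfrustrated system, if $|T|\ge2$ and the walk is rooted at any $o\in T$, then*
$$\Delta(T)=\frac12\int_0^\infty\frac{e^{-t}}{t}\,P(\mathcal T_t=T)\,dt .$$

*Proof.* Fix $S\subseteq V\setminus\{o\}$, and sum both sides over the sets $T\ni o$ that meet $S$. The left side gives $I(x_o;\mathbf x_S)$. The right side gives the same value, by (2), (3) and Frullani's integral $\int_0^\infty e^{-t}(1-e^{-zt})\,dt/t=\ln(1+z)$. These sums determine the individual terms by Möbius inversion. ∎

For $k\ge2$, the profile is therefore nonnegative and nonincreasing, as Metzler and Bar-Yam found in their examples. Put $\psi_k(N)=\mathbf 1[N\ge k]/N$, and divide each atom equally among its possible roots. This gives
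$$C_n(k)=\frac12\sum_o\int_0^\infty\frac{e^{-t}}t\,\big\langle\psi_k(|\mathcal T^o_t|)\big\rangle\,dt, \tag{7}$$
where the superscript indicates the root.

The second profile is the pairwise one of Ref. [4], with unnormalized mutual information as the coupling. For each $i$, sort the numbers $I_{ij}$ as $\infty=I_{i(1)}>I_{i(2)}\ge\dots\ge I_{i(n)}$, and set $I_{i(n+1)}=0$. With $n_i(s)=\#\{j:\delta_{ij}\le s\}$, define
$$C_n^{\rm pair}(k)=\sum_i\sum_{j=k}^n\frac{I_{i(j)}-I_{i(j+1)}}{j}=\frac12\sum_i\int_0^1\psi_k(n_i(s))\,\frac{ds}s. \tag{8}$$

The third profile counts information that can actually be read from the spins. A discrete random variable $W$ is a *key* for a group $S$ if there is a discrete *hint* $M$ such that

- $H(M)\le1$, and
- for every $i\in S$, the key $W$ is a function of $(x_i,M)$.

The hint may depend on the whole system in any way, but it is the same for all members of the group. We define
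$$C_n^{\rm key}(k)=\sup H(W_1,\dots,W_m),$$
where the supremum runs over disjoint groups $S_1,\dots,S_m$ of at least $k$ spins each, and keys $W_a$ for $S_a$.

This is a one-sample form of common randomness with a helper [20,21]. Some hint is needed, because two nondegenerate Gaussians have no nonconstant common function. Taking the joint entropy ensures that information held by several groups is counted once.

**Theorem 1.** *There is an absolute constant $c$ such that, for every unfrustrated Gaussian system and every $2\le k\le n$,*
$$C_n^{\rm key}(k)\le C_n(k)+c\,\frac nk, \tag{9}$$
$$C_n(k)\le C_n^{\rm pair}(k)+\frac n{2k}(\ln k+c), \tag{10}$$
$$C_n^{\rm pair}(k)\le C_n^{\rm key}(k)+\frac n{2k}(\ln\ln k+c). \tag{11}$$
*If $2k\le n$, then also*
$$C_n(2k)\le C_n^{\rm pair}(k)+c\,\frac nk,\qquad C_n^{\rm pair}(2k)\le C_n(k)+c\,\frac nk. \tag{12}$$

Inequalities (9)–(11) form a cycle, so any two of the profiles differ by $O(\ln k)$ nats per $k$ spins. The profiles themselves can be arbitrarily large at fixed $n$ and $k$. Section VI shows that the coefficients of $\ln k$ and $\ln\ln k$ cannot be reduced. At the largest scale, the complexity and the key entropy agree without any logarithmic loss.

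**Theorem 2.** *There is an absolute constant $c$ such that every unfrustrated Gaussian system, with $w=w(V)$, satisfies*
$$\Big|C_n(n)-\ln^+\frac1w\Big|\le c,\qquad\Big|C_n^{\rm key}(n)-\ln^+\frac1w\Big|\le c .$$

The mean distance between the largest and the smallest spin is $2w$. The co-information, a signed sum of $2^n-1$ entropies, thus counts the leading digits on which all the spins agree.

## IV. Comparison of the profiles

### A. Upper bound on the keys

We first bound the information carried by noisy copies.

**Lemma 3.** *Let $y_1,\dots,y_m$ be noisy copies of spins, with independent noises of levels $\sigma_a$. Let $\mathcal T^a_t$ refer to the walk of the enlarged system, rooted at $y_a$. For $k\ge2$,*
$$I(\mathbf x;\mathbf y)\le C_n(k)+\frac m2+\frac12\sum_a\int_{\sigma_a}^\infty\frac{e^{-t}}t\,P\big(|\mathcal T_t^a\cap V|<k\big)\,dt. \tag{13}$$

*Proof.* The left side is the sum of the atoms $T$ of the enlarged system that meet both $V$ and the set of copies. By uniqueness of the atoms, those with a given nonempty intersection $T\cap V$ add up to the corresponding atom of the original system. By positivity, the terms with $|T\cap V|\ge k$ thus contribute at most $C_n(k)$.

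Every other term contains some $y_a$. By Lemma 2, those containing $y_a$ contribute
$$\frac12\int_0^\infty\frac{e^{-t}}t\,P\big(1\le|\mathcal T^a_t\cap V|<k\big)\,dt.$$
Since $I(y_a;\mathbf x)=-\frac12\ln\sigma_a$, Eqs. (2) and (3) bound this probability by $t/\sigma_a$. The range $t<\sigma_a$ therefore contributes at most $\frac12$. ∎

The next lemma shows that no key can resolve the spins much more finely than the width of its group. Set $\sigma(S)=w(S)^2$ if $w(S)\le\frac16$, and $\sigma(S)=1$ otherwise.

**Lemma 4.** *Let $W$ be a key for $S$, where $|S|\ge2$. Let $y$ be a noisy copy of a spin $o\in S$ at level $\sigma=\sigma(S)$. Then $H(W|y)\le c$.*

*Proof.* We have $H(W|x_o)\le1$. For any $Z$ with $H(W|Z)\le1$, the chain rule gives
$$H(W|y)\le I(W;x_o|y)+1\le I(Z;x_o|y)+2. \tag{14}$$
If some $j\in S$ lies outside the component of $o$, take $Z=x_j$, and the information on the right vanishes.

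Otherwise we select a member of $S$ in a way that depends on the sample. Let $\eta'$ be a fresh copy of $\eta$, and let $\alpha$ be a fresh uniform angle. Put
$$\xi=\eta\cos\alpha+\eta'\sin\alpha,\qquad\xi'=\eta\sin\alpha-\eta'\cos\alpha .$$
By rotation invariance, $(\xi,\xi')$, $\alpha$ and $(x_o,y)$ are independent, and $\xi$ has the law of $\eta$. Let $j\in S$ maximize $|\xi_j|$, and take $Z=(\xi,\xi',x_j)$. Every member of $S$ decodes $W$ with the same hint, so $H(W|Z)\le1$.

Since $\eta=\xi\cos\alpha+\xi'\sin\alpha$, we have
$$x_j/R_{jo}=x_o+A\cos(\alpha-\alpha_0),$$
where $A\ge\max_S|\xi_i|$ and $\alpha_0$ are functions of $(\xi,\xi')$. Given $(\xi,\xi',y)$, the two summands are independent. The first has variance $\sigma$. The second has the arcsine law, with variance $A^2/2$ and entropy $\ln(\pi A/2)$. Bounding the entropy of the sum by that of a Gaussian gives
$$I(Z;x_o|y)\le\frac12\ln\frac{4e}\pi+\frac12\Big\langle\ln\Big(1+\frac{2\sigma}{A^2}\Big)\Big\rangle .$$
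By Lemma 1(a), $\sqrt\sigma\le6w(S)\le9\mu$. Lemma 1(b) then bounds the last average by an absolute constant. ∎

*Proof of (9).* Take groups $S_a$ and keys $W_a$, so that $m\le n/k$. In each group, copy one spin at level $\sigma_a=\sigma(S_a)$. Lemma 4 and data processing give
$$H(W_1,\dots,W_m)\le I(\mathbf x;\mathbf y)+cm .$$
It remains to bound each integral in (13) by a constant. This is immediate if $\sigma_a=1$. Otherwise, $y_a$ differs from the copied spin by a Gaussian of variance at most $2\sigma_a$. The set $S_a\cup\{y_a\}$ therefore has width at most $2\sqrt{\sigma_a}\le\frac13$. By Lemma 1(a,c), the walk from $y_a$ fails to cover $S_a$ with probability at most $24\sqrt{\sigma_a/t}$. Hence the integral is at most $48$. ∎

### B. Upper bound on the complexity

*Proof of (10).* We compare (7) and (8) one root at a time. Number the spins so that $0=r_1<r_2\le\dots\le r_n$. If $r_k=\infty$, the root contributes nothing to (7), so assume $r_k<\infty$.

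Put $N_t=|\mathcal T_t|$ and $b(t)=\#\{j:r_j\le t\}$. The substitution $s=t/(1+t)$ turns the integral in (8) into
$$\int_{r_k}^\infty\frac{dt}{t(1+t)\,b(t)}\ \ge\ \int_{r_k}^\infty\frac{e^{-t}\,dt}{t\,b(t)}. \tag{15}$$

*Times $t\ge r_k$.* Suppose that $v$ of the first $b=b(t)$ spins have been visited. The weights $\omega_j=2/\max(j,k)^2$ are nonincreasing, so
$$\psi_k(N_t)-\frac1b\le\frac1{\max(v,k)}-\frac1b\le\sum_{j=v+1}^b\omega_j\le\sum_{j\le b,\ j\notin\mathcal T_t}\omega_j .$$
A spin $j\ge2$ is unvisited with probability $e^{-t/r_j}$, and $\int_{r_j}^\infty e^{-t/r_j}dt/t<1$. This part of the integral in (7) therefore exceeds (15) by at most $\sum_j\omega_j\le4/k$.

*Times $t<r_k$.* Let $F_t$ be the number of visited spins in $F=\{k,\dots,n\}$. Then $F_t\le N_t\le k-1+F_t$. For a function $f$ on the positive integers, extended by $f(0)=0$, define
$$\Lambda[f]=\int_0^\infty\frac{e^{-t/r_k}}t\,\langle f(F_t)\rangle\,dt .$$
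Since $1\le e^{-t/r_k}+t/r_k$,
$$\int_0^{r_k}\frac{e^{-t}}t\langle\psi_k(N_t)\rangle\,dt\le\frac1k+\Lambda\Big[\frac1{\max(k,\cdot)}\Big]. \tag{16}$$

Let $U_s$ contain each element of $F$ independently with probability $1-e^{-s}$, and put $Z_s=r_k\operatorname{Cap}(U_s)$. Equation (3) and Frullani's integral give
$$L(s):=\Lambda[1-e^{-s\,\cdot}]=\langle\ln(1+Z_s)\rangle .$$
Deleting $j$ from $U_s$ lowers $Z_s$ by $r_k$ times the $\nu$-mass of the excursions that meet $U_s$ only at $j$. Each such decrement is at most $r_k/r_j\le1$, and their sum is at most $Z_s$. The Efron–Stein inequality [17] gives $\operatorname{Var}Z_s\le z_s$, where $z_s=\langle Z_s\rangle$. Hence
$$0\le\ln(1+z_s)-L(s)\le\Big\langle\frac{z_s-Z_s}{1+Z_s}\Big\rangle=\Big\langle\frac{(z_s-Z_s)^2}{(1+z_s)(1+Z_s)}\Big\rangle\le1 .$$
If $q$ is the number of spins of $F$ on an excursion, then $z_s=r_k\int(1-e^{-sq})\,d\nu$. It follows that $z_{2s}\le2z_s$ and $z_\infty\le(1+1/s)z_s$. Therefore
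$$L(2s)-L(s)\le2,\qquad L(\infty)-L(s)\le\ln(1+1/s)+1. \tag{17}$$

Let $p\ge1$ and $u=e^{-j/p}$. Then $\mathbf 1[j\le p]\le u+e(u-u^2)$. Applying (17) with $s=1/p$ gives $\Lambda[\mathbf 1[\cdot\le p]]\le\ln p+8$. Since $1/\max(k,j)=\int_k^\infty\mathbf 1[j\le p]\,dp/p^2$, the right side of (16) is at most $(\ln k+10)/k$. Adding the two time ranges and summing over roots proves (10). ∎

*Proof of the first bound in (12).* Since $\psi_{2k}\le\psi_k$, the estimate for $t\ge r_k$ still applies. If $N_t\ge2k$ then $F_t\ge k$, so the last term of (16) is replaced by $\Lambda[\psi_k]$. With $s_p=1/(2^pk)$,
$$\psi_k(j)\le9\sum_{p\ge0}s_p\big(e^{-s_pj}-e^{-2s_pj}\big),$$
as the term with $1\le s_pj<2$ shows. By (17), $\Lambda[\psi_k]\le36/k$. ∎

### C. Construction of keys

The keys are rounded values of spins. As is usual in coding with side information, the hint is a residue.

**Lemma 5.** *For $|S|\ge2$ and $o\in S$, there is an offset $\beta$ such that $\lfloor x_o/(10w(S))+\beta\rfloor$ is a key for $S$.*

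*Proof.* Let $q_i=\lfloor x_i/(10w(S))+\beta\rfloor$ and $G=\max_Sq_i-\min_Sq_i$. The average of $\langle G\rangle$ over $\beta\in[0,1]$ is $\frac15$. Fix $\beta$ with $\langle G\rangle\le\frac15$, and let $M=(G,\ q_o\bmod(2G+1))$. Each member recovers $q_o$ as the only integer within $G$ of $q_i$ that has this residue. The geometric law maximizes entropy at a given mean, so
$$H(M)\le\tfrac65\ln\tfrac65+\tfrac15\ln5+2\langle G\rangle<1.\qquad∎$$

To show that the keys of different groups have enough joint entropy, we need a lower bound on a determinant.

**Lemma 6.** *Order the spins $1,\dots,m$ of an unfrustrated system so that each is as far as possible, in the metric $\delta$, from the set of its predecessors. Put $d_1=1$ and $d_a=\min_{b<a}\delta_{ab}$. Then $\det\mathbf R\ge26^{-m}\prod_ad_a$.*

*Proof.* Let $\kappa_i=\sum_jK_{ij}$. For every vector $f$,
$$f^T\mathbf Kf=\sum_i\kappa_if_i^2+\sum_{i<j}J_{ij}(f_i-f_j)^2 .$$
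The identity $(\mathbf{KR})_{ii}=1$ reads $\kappa_i+\sum_{j\ne i}J_{ij}(1-R_{ij})=1$, so $\kappa_i\le1$. Also $\sum_i\kappa_i>0$ and $\delta_{ij}\le2(1-R_{ij})$. Summing the identity over $i$ therefore gives
$$\sum_{i<j}J_{ij}\delta_{ij}\le m,$$
a form of Foster's theorem for resistor networks.

Take the test functions $f_a(i)=\max(1-4\delta_{ai}/d_a,\,0)$. They form a triangular matrix with unit diagonal. Hadamard's inequality gives $\det\mathbf K\le\prod_af_a^T\mathbf Kf_a$.

If $f_a(i)$ and $f_b(i)$ are both positive and $b<a$, then $d_a\le\delta_{ab}<(d_a+d_b)/4$, so $d_a<d_b/3$. The radii $d_a$ of the functions positive at a given spin thus decrease geometrically. In particular, $\sum_ad_af_a(i)^2\le\frac32$. The triangle inequality also gives
$$d_a\big(f_a(i)-f_a(j)\big)^2\le\min\big(d_a,\,16\delta_{ij}^2/d_a\big).$$
Over the functions positive at $i$, the right side sums to at most $12\delta_{ij}$, and the same holds for $j$. Altogether,
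$$\sum_ad_a\,f_a^T\mathbf Kf_a\le\tfrac32m+24m\le26m .$$
The inequality of arithmetic and geometric means completes the proof. ∎

*Proof of (11).* Let $s_i\in(0,1]$ be the least $s$ with $n_i(s)\ge k$. Let $B_i\ni i$ consist of $k$ spins within distance $s_i$ of $i$. Go through the spins in order of increasing $s_i$, and keep $B_i$ whenever it is disjoint from the sets already kept. This produces $m\le n/k$ groups $S_a$, with centers $o_a$ and radii $\sigma_a=s_{o_a}$. Every spin $i$ lies within $2s_i$ of a center with $\sigma_a\le s_i$.

Let $y_a$ be a noisy copy of $x_{o_a}$ at level $\sigma_a$. For $a\ne b$,
$$\delta(y_a,y_b)=1-(1-\sigma_a)(1-\sigma_b)(1-\delta_{o_ao_b})\ge\max(\sigma_a,\sigma_b,\delta_{o_ao_b}). \tag{18}$$
Order the unfrustrated system $\mathbf y$ as in Lemma 6. The radii $d_a$ are nonincreasing, and $d_a\ge\sigma_a$. For $s<1$, call the center $o_a$ *active* if $\sigma_a\le s<d_a$.

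We claim that every spin $i$ with $s_i\le s$ lies within $3s$ of an active center. It lies within $2s$ of a center $o_a$ with $\sigma_a\le s$. If $o_a$ is not active, the choice of ordering provides $b$ with $d_b>s$ and $\delta(y_a,y_b)\le s$. By (18), $o_b$ is active and lies within $s$ of $o_a$. This proves the claim.

Assign each such spin to an active center within $3s$. Spins assigned to the same center lie within $6s$ of each other, so
$$\sum_{i:\,s_i\le s}\frac1{n_i(6s)}\le\#\{a:\sigma_a\le s<d_a\}.$$
Integrate this against $ds/s$ over $(0,1)$. In (8), the range $s_i\le s\le6s_i$ contributes at most $(\ln6)/k$ to the integral for spin $i$. Hence
$$2C_n^{\rm pair}(k)\le\frac nk\ln6+\sum_a\ln\frac{d_a}{\sigma_a}.$$
On the other hand, $2I(\mathbf x;\mathbf y)=\ln\det\operatorname{Cov}(\mathbf y)-\sum_a\ln\sigma_a$. Lemma 6 gives
$$C_n^{\rm pair}(k)\le I(\mathbf x;\mathbf y)+3n/k. \tag{19}$$

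For $i\in S_a$, the variance of $x_i-x_{o_a}$ is at most $2\sigma_a$. The standard bound on a Gaussian maximum gives $w(S_a)\le2\sqrt{\sigma_a\ln k}$. The key $W_a$ of Lemma 5 therefore locates $x_{o_a}$ to within $10\sqrt{\sigma_a\ln k}$. It predicts $y_a$ with mean square error at most $\sigma_a(1+100\ln k)$. Writing $\mathbf W=(W_1,\dots,W_m)$, we obtain
$$I(\mathbf x;\mathbf y)\le H(\mathbf W)+h(\mathbf y|\mathbf W)-h(\mathbf y|\mathbf x)\le H(\mathbf W)+\frac m2\ln(1+100\ln k).$$
Together with (19), this proves (11). ∎

*Proof of the second bound in (12).* Carry out the same construction at scale $2k$, and combine (19) with (13) at scale $k$. If $\sigma_a\ge\frac14$, the integral in (13) is bounded by a constant. Otherwise, the $2k$ spins of $S_a$ lie within distance $2\sigma_a$ of $y_a$, and so within resistance $4\sigma_a$. By Markov's inequality, more than $k$ of them are unvisited with probability at most $2e^{-t/(4\sigma_a)}$. The integral is again bounded by a constant. This completes the proof of Theorem 1. ∎

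### D. The largest scale

*Proof of Theorem 2.* Apply Lemma 5 to $S=V$. Each value of the key has probability at most $10w/\sqrt{2\pi}<4w$. With (9), this gives
$$\ln^+\frac1w-\ln4\le C_n^{\rm key}(n)\le C_n(n)+c .$$
If the system is disconnected, then $C_n(n)=0$. Otherwise Lemma 1(a,c) gives $P(\mathcal T_t=V)\le9\sqrt t/w$. Use Lemma 2 and split the integral at $t=\min(w^2,1)$:
$$C_n(n)\le\frac12\int_0^\infty\frac{e^{-t}}t\min\Big(1,\frac{9\sqrt t}w\Big)dt\le\ln^+\frac1w+10.\qquad∎$$

## V. Limiting shape of the profile

When most pairs are about equally correlated, the profile at macroscopic scales can be found with a vanishing error. Let $\bar I$ be the average of $I_{ij}$ over distinct pairs. Define $\rho>0$ by $\bar I=-\frac12\ln(1-\rho^2)$, and put $\theta=(1-\rho)/\rho$. Let $E_1(z)=\int_z^\infty e^{-t}dt/t$.

**Theorem 3.** *Consider unfrustrated Gaussian systems with $n\to\infty$. Suppose that $\liminf\bar I>0$, and that the average of $|I_{ij}-\bar I|$ over distinct pairs tends to zero. Then, for each fixed $0<u<1$,*
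$$C_n(\lceil un\rceil)=\frac12E_1\Big(\theta\ln\frac1{1-u}\Big)+o(1).$$
*If in addition $\bar I\to\infty$, then, with $\gamma$ denoting Euler's constant,*
$$C_n(\lceil un\rceil)=\bar I-\frac12\ln\ln\frac1{1-u}+\frac{\ln2-\gamma}2+o(1). \tag{20}$$

*Proof.* The parameter $\theta$ is bounded, so we may pass to a subsequence on which $\theta\to\theta_0\ge0$. Let $D(k)=\sum_{|T|=k}\Delta(T)$. By Lemma 2, placing mass
$$D(k)\,\frac{k(k-1)(n-k)}{n(n-1)(n-2)}$$
at each point $k/n$ defines a positive measure $\pi_n$ on $[0,1]$. Let $\pi^\theta$ be the image of $(1-e^{-t})^2e^{-(\theta+1)t}\,dt/(2t)$ under $v=1-e^{-t}$. This is a finite measure without point masses, and it is continuous in total variation for $\theta\ge0$.

Fix $p\ge1$. Draw $p+2$ distinct spins at random and label them $1,\dots,p+2$. Put $G_p=I(x_1;x_2|x_3,\dots,x_{p+2})$. Counting atoms shows that $\pi_n$ has total mass $\langle G_1\rangle$, and that
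$$\langle G_p\rangle=\int(1-v)^{p-1}d\pi_n+O_p\big(\langle G_1\rangle/n\big).$$

By hypothesis, the correlations in the sample are $\rho+o(1-\rho)$ in probability. The $j\times j$ matrix with all correlations equal to $\rho$ has eigenvalues at least $1-\rho$, and determinant $\rho(1-\rho)^{j-1}(\theta+j)$. The principal minors of the sample therefore equal these determinants up to factors $1+o(1)$. Hence, in probability,
$$G_p\to\frac12\ln\frac{(\theta_0+p+1)^2}{(\theta_0+p)(\theta_0+p+2)}=\int(1-v)^{p-1}d\pi^{\theta_0}.$$
Positivity of the atoms, Eq. (2) and subadditivity of $\operatorname{Cap}$ give
$$0\le G_p\le G_1\le\tfrac12\ln2+|I_{12}-I_{13}| .$$
The last term tends to zero in mean, so the averages $\langle G_p\rangle$ converge as well. All moments of $\pi_n$ thus converge, and $\pi_n\to\pi^{\theta_0}$ weakly.

We have $\bar I=\sum_kD(k)\,k(k-1)/(n(n-1))$. The term $k=n$ therefore cancels in $C_n(\lceil un\rceil)-\bar I$, which leaves
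$$C_n(\lceil un\rceil)-\bar I=\int\chi\,d\pi_n+o(1),\qquad\chi(v)=\frac{\mathbf 1[v\ge u]-v^2}{v^2(1-v)} .$$
The function $\chi$ extends to a bounded function on $[0,1]$ that is continuous except at $u$. We may thus replace $\pi_n$ by $\pi^\theta$ at a cost of $o(1)$. Direct integration gives $\int\chi\,d\pi^\theta=\frac12E_1(\theta\ln\frac1{1-u})-\bar I$.

Finally, as $\theta\to0$ we have $\bar I=-\frac12\ln(2\theta)+o(1)$. Together with $E_1(z)=-\gamma-\ln z+o(1)$ for small $z$, this gives (20). ∎

## VI. Application to Specific Models

### A. Infinite-range ferromagnet

Take $n=k$ spins with common correlation $\rho=1-1/k$. Their width is asymptotic to $\sqrt{2(\ln k)/k}$. By Theorem 2,
$$C_k(k)=\tfrac12\ln k-\tfrac12\ln\ln k+O(1),\qquad\text{whereas}\qquad C_k^{\rm pair}(k)=\tfrac12\ln k+O(1).$$
Both profiles add over independent subsystems. Applying (9) to any number of independent copies of this magnet shows that (11) is attained up to $O(n/k)$.

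The order $n/k$ in (9) is also necessary. Even independent spins can use their hints as keys.

### B. Star

Attach to a central spin $k-2$ noisy copies at level $\sigma$, and $q=\lceil k/\ln k\rceil$ copies at level $\frac12$. Then $n=(1+o(1))k$. Every $I_{i(k)}$ is at most $\frac12\ln2$, so $C_n^{\rm pair}(k)=O(1)$.

Root the walk at the center and let $\sigma\to0$. The first $k-2$ copies are then visited immediately, and the remaining ones have total conductance $q$. Lemma 2 and Fatou's lemma give
$$\liminf_{\sigma\to0}C_n(k)\ge\tfrac12\ln(1+q)=(1-o(1))\,\frac n{2k}\ln k .$$
The coefficient of $\ln k$ in (10) is therefore optimal. Independent copies extend the example to arbitrarily large $n/k$.

### C. Square, triangular and hypercubic lattices

Consider a periodic lattice of side $L$ and coordination number $z$. Before standardization, let the self-interaction be $-1$ and the nearest-neighbor coupling be $0<J<J_c=1/z$. Then $\mathbf K=J\mathcal L+\epsilon$, where $\mathcal L$ is the graph Laplacian and $\epsilon=1-J/J_c$. Separating the uniform mode gives, as $\epsilon\to0$,
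$$I_{ij}=\frac12\ln\frac{J_c}{n\,\epsilon\,\Omega_{ij}}+o(1),$$
where $\Omega_{ij}\ge1/z$ is the effective resistance of the lattice of unit resistors.

We use the standard resistance asymptotics for periodic lattices. In two dimensions, $\Omega_{ij}$ is a constant times the logarithm of the distance, plus a bounded term. In higher dimensions it is bounded, and it tends to a constant at large distance. In both cases the mean absolute deviation of $\ln\Omega_{ij}$ tends to zero as $L\to\infty$.

Equation (20) therefore holds when $J\uparrow J_c$ and then $L\to\infty$. It also holds for the critical infinite-range ferromagnet. The geometry enters only through the additive term $\bar I$, which carries the divergence $-\frac12\ln(J_c-J)$. The three curves that Metzler and Bar-Yam found to be close at $n=16$ thus have exactly the same limiting shape.

### D. 1-D spin chain

On a ring, the resistances do not concentrate. At $J_c=\frac12$, an arc of $j<n$ spins has conditional entropy $-\frac12\ln(j+1)$ given the other spins, plus a term linear in $j$. Conditional entropies add over separated arcs. Among proper subsets, only arcs therefore carry atoms, and second differences give
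$$D(k)=\frac n2\ln\frac{k^2}{k^2-1},\qquad2\le k<n .$$
In the same order of limits as above,
$$C_n(\lceil un\rceil)-C_n(n)\to\frac12\Big(\frac1u-1\Big).$$
The concentration hypothesis of Theorem 3 thus cannot be dropped.

### E. Infinite-range antiferromagnet

Let $\mathbf K$ have diagonal entries $2$ and off-diagonal entries $1$. All correlations equal $-1/n$, so $C_n^{\rm pair}(k)=I_{12}=O(n^{-2})$. The argument of (14), without conditioning, gives $C_n^{\rm key}(k)\le(2+I_{12})\,n/k$.

Here any $j$ spins have conditional entropy $-\frac12\ln(1+j)$ given the others, plus a linear term. Frullani's integral and Möbius inversion give, for $k\ge2$,
$$(-1)^kD(k)=\frac12\binom nk\int_0^\infty\frac{e^{-t}}t(1-e^{-t})^k\,dt\ \ge\ \frac1{2k(k+1)}\binom nk,$$
where we used $t\le e^t-1$. Since $D(k)=C_n(k)-C_n(k+1)$, the complexity takes exponentially large values near $k=n/2$, while the other two profiles stay bounded there. Theorem 1 therefore fails if frustration is allowed.

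## VII. Summary

For Gaussians without frustration, the multiscale complexity counts information that groups of spins can read from their own values, to the accuracy shown in Table I. The pairwise profile approximates it with an error that is uniform in the couplings. At the largest scale, the expected maximum of the spins determines it to within a constant.

| Difference | Upper bound | Attained to leading order by |
|---|---|---|
| $C^{\rm key}_n(k)-C_n(k)$ | $c\,n/k$ | independent spins, up to the value of $c$ |
| $C_n(k)-C^{\rm pair}_n(k)$ | $\frac n{2k}(\ln k+c)$ | stars |
| $C^{\rm pair}_n(k)-C^{\rm key}_n(k)$ | $\frac n{2k}(\ln\ln k+c)$ | infinite-range ferromagnets |
| $\lvert C_n(n)-\ln^+(1/w)\rvert$ | $c$ | — |

**Table I.** Comparison of the profiles for unfrustrated Gaussian systems.

These bounds are additive. They are informative for strongly correlated systems, including modular systems and systems close to the transition. They do not resolve the small tail of the profile at weak coupling, for which Eq. (7) remains exact. The antiferromagnet shows that the interpretation does not extend to all Gaussians. Whether it extends to typical spin glasses, whose profiles were numerically positive in Ref. [3], is left open.

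## References

[1] Y. Bar-Yam, Adv. Complex Syst. **7**, 47 (2004).

[2] W. J. McGill, Psychometrika **19**, 97 (1954).

[3] R. Metzler and Y. Bar-Yam, Phys. Rev. E **71**, 046114 (2005).

[4] Y. Bar-Yam, D. Harmon, and Y. Bar-Yam, *Computationally tractable pairwise complexity profile*, arXiv:1208.0823.

[5] T. Kawabata and R. W. Yeung, IEEE Trans. Inf. Theory **38**, 1146 (1992).

[6] L. Barnett, C. L. Buckley, and S. Bullock, Phys. Rev. E **79**, 051914 (2009).

[7] E. Caprioglio, P. A. M. Mediano, and L. Berthouze, *Synergistic motifs in Gaussian systems*, arXiv:2505.24686.

[8] G. Menesse et al., *Interaction-order decomposition as a unifying framework for multivariate information measures*, arXiv:2612.30410.

[9] C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory **63**, 6329 (2017).

[10] Y. Le Jan, *Markov Paths, Loops and Fields*, Lecture Notes in Mathematics 2026 (Springer, 2011).

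[11] J. Ding, J. R. Lee, and Y. Peres, Ann. Math. **175**, 1409 (2012).

[12] T. Lupu, Ann. Probab. **44**, 2117 (2016).

[13] A. Zhai, *Exponential concentration of cover times*, Electron. J. Probab. **23** (2018); arXiv:1407.7617.

[14] S. Karlin and Y. Rinott, Linear Algebra Appl. **52/53**, 419 (1983).

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016).

[16] N. Eisenbaum, H. Kaspi, M. B. Marcus, J. Rosen, and Z. Shi, Ann. Probab. **28**, 1781 (2000).

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[18] R. W. Yeung, IEEE Trans. Inf. Theory **37**, 466 (1991).

[19] B. Allen, B. C. Stacey, and Y. Bar-Yam, Entropy **19**, 273 (2017).

[20] P. Gács and J. Körner, Probl. Control Inf. Theory **2**, 149 (1973).

[21] I. Csiszár and P. Narayan, IEEE Trans. Inf. Theory **46**, 344 (2000).
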